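# Impossibility Designs for the CLR Test: Sharp Bounds on Its Distance from the Power–Size Frontier in IV Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the conditional likelihood ratio (CLR) test with the best possible test in the Gaussian instrumental variables model with one endogenous regressor, $k$ instruments, and a known, unrestricted covariance matrix. For fixed $k$, Moreira, Ridder, and Sharifvaghefi (2026) show that the power–size gap of CLR tends to one whenever that of some test does. We show that this fails when $k$ grows, and we determine by how much. Let $D$ be the smallest Anderson–Rubin noncentrality beyond which some test guarantees a gap of one half. CLR guarantees this gap beyond a constant multiple of $D\min\{D,\sqrt{\log(e+k/D^2)}\}$, and we construct covariance matrices that attain this order. Hence the largest loss is a factor of order $\sqrt{\log k}$, and the best bound free of $k$ is quadratic in $D$.

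## 1 Introduction

This paper asks how closely the CLR test follows the decision theoretic frontier in instrumental variable (IV) models with heteroskedastic or autocorrelated (HAC) errors. We answer the question up to universal constants in the Gaussian model with one endogenous regressor and known covariance matrix.

The CLR test is due to Moreira (2003). Andrews and Mikusheva (2016) and Moreira and Moreira (2019) extend it to HAC errors. Moreira, Ridder, and Sharifvaghefi (2026), henceforth MRS, compare it with the largest power–size gap that any test can guarantee. By Kraft (1955), this frontier is a total variation distance. MRS prove that, for fixed $k$, the gap of CLR tends to one exactly when the frontier does. They also find *impossibility designs* in which the Lagrange multiplier (LM) and conditional quasi likelihood ratio (CQLR) tests fail.

Their bounds leave a wide interval open. Every test needs the Anderson–Rubin (AR) noncentrality to exceed a constant, while their guarantee for CLR needs it to be of order $k\log k$. We locate CLR relative to the frontier of the same design. Let $D$ and $D_{\rm CLR}$ be the noncentralities beyond which the best test and CLR, respectively, guarantee a gap of one half. Define
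$$
\Psi_k(D)=D\min\Big\{D,\ \sqrt{\log(e+k/D^2)}\Big\}.
$$

Our first result is that $D_{\rm CLR}\le C\,\Psi_k(D)$ for every $k$ and every covariance matrix. In particular, $D_{\rm CLR}\le CD^2$ however many instruments there are.

Our second result shows that this order cannot be improved. It is attained at every rate with $D\to\infty$ and $D^2/k\to0$, which is exactly when $\Psi_k(D)/D$ diverges. In these designs an exact chi-square test has a gap tending to one. Yet there is an alternative, with noncentrality of order $\Psi_k(D)$, at which the power of CLR asymptotically does not exceed its size. No choice of critical values repairs this. At the same alternative, LM and CQLR have power tending to one. The equivalence in MRS therefore does not extend to growing $k$.

The main step behind the first result is a lower bound for all tests. If the model contains $N$ means that are comparably spaced and have well separated AR signals, then $D\ge c\sqrt{\log N}$. The proof uses the rank-one structure of the reduced form, and some structure is needed. Wei, Wainwright, and Guntuboyina (2019) give convex cones for which the optimal separation is bounded while that of the likelihood ratio test diverges. Jia and Polyanskiy (2025) obtain a related square-root inequality between testing and estimation, up to logarithms, for orthosymmetric convex sets. They note that it fails without the symmetry. The IV model need not be convex or orthosymmetric.

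For homoskedastic errors, Andrews and Stock (2007) study CLR with many weak instruments, and Mikusheva and Sun (2022) establish the $\sqrt k$ threshold for consistent testing. Andrews, Marmer, and Yu (2019) show that CLR can fall below the homoskedastic power envelope. For HAC errors, Moreira and Sharifvaghefi (2026) find failures of CLR caused by grid approximation. Our results concern the exact statistic.

Section 2 sets up the model. Section 3 gives lower bounds for all tests, and Section 4 turns them into a power guarantee for CLR. Section 5 constructs the matching designs, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model and test statistics

We test $\Delta=\beta^*-\beta_0=0$ from the $k$-vectors $R_1$ and $R_2$, where
$$
\begin{pmatrix}R_1\\R_2\end{pmatrix}\sim N\left(\begin{pmatrix}\Delta\mu\\ \mu\end{pmatrix},\ \Sigma\right),\qquad \Sigma=\begin{pmatrix}\Sigma_{11}&\Sigma_{12}\\ \Sigma_{21}&\Sigma_{22}\end{pmatrix}.
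$$
The vector $\mu$ is unknown. The *design* $\Sigma$ is known and positive definite. Throughout, $c$ and $C$ are positive universal constants that may change between occurrences. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

With $\Sigma^{22}=(\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12})^{-1}$, let
$$
S=\Sigma_{11}^{-1/2}R_1,\qquad T=(\Sigma^{22})^{1/2}(R_2-\Sigma_{21}\Sigma_{11}^{-1}R_1).
$$
Then $X=(S,T)=x+U$, where $U=(U_S,U_T)\sim N(0,I_{2k})$ and $x=(s,t)$. The noncentrality of $AR=|S|^2$ is $|s|^2=\Delta^2\mu'\Sigma_{11}^{-1}\mu$.

Put $\theta=1/\Delta$, $A=(\Sigma^{22})^{1/2}\Sigma_{11}^{1/2}$ and $B=(\Sigma^{22})^{1/2}\Sigma_{21}\Sigma_{11}^{-1/2}$. As $\mu$ varies, the mean fills the subspace
$$
V_\theta=\{(s,t):t=(\theta A-B)s\}.
$$
Under the null it fills $V_\infty=\{0\}\times\mathbb R^k$. Let $P_\theta$ be the orthogonal projection on $V_\theta$, and let $P_\theta^\perp=I-P_\theta$. The map $\theta\mapsto P_\theta$ is continuous on $\mathbb R\cup\{\infty\}$, so $\mathcal M=\bigcup_\theta V_\theta$ is a closed cone. By continuity, including the limit $\theta=0$ changes none of the suprema or infima below.

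The likelihood ratio statistic is
$$
LR=\sup_\theta X'(P_\theta-P_\infty)X=\sup_{(s,t)\in\mathcal M}\big\{2s'S-|s|^2-|T-t|^2\big\}.\tag{1}
$$
The CLR test rejects when $LR>c_\alpha(T)$, the null $1-\alpha$ quantile of $LR$ given $T$. The score statistic is $LM=(S'A^{-1}T)^2/|A^{-1}T|^2$. The statistic $QLR$ is the larger root of
$$
z^2+(r-AR)z-r\cdot LM=0,\tag{2}
$$
where $r=|T|^2$ or $r=|A^{-1}T|^2$. Both versions of CQLR use conditional critical values.

Any pair $(A,B)$ with $A$ invertible arises from a design. Indeed,
$$
\Sigma_{11}=I_k,\qquad \Sigma_{21}=A^{-1}B,\qquad \Sigma_{22}=\Sigma_{21}\Sigma_{12}+(A'A)^{-1}\tag{3}
$$
yields $(OA,OB)$ for the orthogonal matrix $O=(A'A)^{1/2}A^{-1}$. This only rotates $T$ and changes none of the statistics.

The power–size gap of a test $\psi$ at separation $d$ is
$$
\inf_{x\in\mathcal M,\ |s|^2\ge d}E_x\psi-\sup_{x\in V_\infty}E_x\psi .
$$
The frontier $F(d)$ is its supremum over all tests. Define
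$$
D=\inf\{d:F(d)\ge\tfrac12\},\qquad D_{\rm CLR}=\inf\{d:\text{the CLR gap at }d\text{ is at least }\tfrac12\text{ for some }\alpha\}.
$$
Lemma 1 of MRS states that $F(d)\le\Pr(\chi_1^2\le d/4)$. Hence $1\le D\le D_{\rm CLR}$. The AR test shows that $D\le C\sqrt k$.

## 3 Lower bounds for all tests

Let $g$ be the distribution of $X$ under a prior $\pi$ on $\mathcal M$, and let $f$ be its distribution under a prior on $V_\infty$. The elementary direction of Kraft's theorem gives
$$
F(d)\le {\rm TV}(f,g)+\pi(|s|^2<d).\tag{4}
$$
We apply this inequality to two kinds of priors.

The first prior holds $\theta$ fixed. The relevant quantity is
$$
\kappa_\theta={\rm tr}(P_\infty^\perp P_\theta)={\rm tr}(P_\theta^\perp P_\infty)=\tfrac12\|P_\theta-P_\infty\|_F^2 .
$$
It measures the number of directions of $s$ about which $T$ is uninformative.

**Lemma 1.** *For every design and every $\theta$, $\kappa_\theta\le36D^2$.*

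The second prior lets $\theta$ vary. A large set of alternatives need not be hard to detect, since its members may share a direction. In the IV model we can remove that direction. If $x_i=(s_i,t_i)\in V_{\theta_i}$ and $x_j\in V_{\theta_j}$, with $\theta_i$ and $\theta_j$ finite, then
$$
(x_i-x_j)+(\theta_j-\theta_i)(0,As_j)\in V_{\theta_i}.\tag{5}
$$
Thus a difference of two means is again a mean after a shift in $t$. Averaging (5) over suitable $j$ moves part of any cluster of means to a nearly centered cluster around a single null point. The next proposition records the resulting bound.

**Proposition 1.** *Let $x_1,\dots,x_N\in\mathcal M$ and $\varepsilon>0$ satisfy $|s_i-s_j|>\varepsilon$ and $|x_i-x_j|<10\varepsilon$ for all $i\ne j$. Then $\log N\le CD^2$.*

## 4 CLR test

Lemma 2 of MRS bounds $c_\alpha(t)$ by a $\chi^2_k$ quantile. We can replace $k$ by $D^2$, up to a constant.

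By Proposition 1, the values of $s$ compatible with a given $t$ have the covering numbers of a set of dimension at most $CD^2$. The maximization in (1) also varies $t$, and covering those variations could require $k$ dimensions. We avoid this by adding noise to the maximizer within its own subspace $V_\theta$. By Lemma 1, the perturbed $t$, observed at any fixed precision, then carries little information about $S$.

**Proposition 2.** *For every design, $t_0\in\mathbb R^k$ and $u\ge1$, under the null,*
$$
\Pr\big[LR>C(D^2+u)\mid T=t_0\big]\le e^{-u}.
$$
*In particular, $c_\alpha(t_0)\le C\{D^2+\log(1/\alpha)\}$.*

When $D$ is large, it is better to use the fact that $V_\theta$ has a basis that is linear in $\theta$. Write $\ell=\log(e+k/D^2)$.

**Proposition 3.** *For every design, every null mean and $u\ge1$,*
$$
\Pr\big[LR>C(D\sqrt{\ell+u}+\ell+u)\big]\le e^{-u}.
$$

The two propositions control the critical value. Evaluating (1) at the true $\theta$ bounds $LR$ from below. Together these steps give the power guarantee.

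**Theorem 1.** *Consider the model of Section 2 with any $k$ and any design. Let $\alpha,\epsilon\in(0,1)$ and $u=\log\{3/(\alpha\epsilon)\}$. The level $\alpha$ CLR test has power at least $1-\epsilon$ whenever*
$$
\Delta^2\mu'\Sigma_{11}^{-1}\mu\ \ge\ C\{\Psi_k(D)+D\sqrt u+u\}.
$$
*Consequently, $D\le D_{\rm CLR}\le C\,\Psi_k(D)$.*

## 5 Impossibility designs for the CLR test

### 5.1 Construction

The design has two independent groups of instruments. The first gives the likelihood many opportunities to fit noise in $T$, all tied to the same $m$ coordinates of $S$. This raises the critical value of CLR but does not harm a test that simply includes those $m$ coordinates. The second group carries the signal that CLR misses.

Let $m$ be even and write $k=m(N+1)+m_*$, with $N\ge1$ and $1\le m_*\le m$. Identify $\mathbb R^m$ with $\mathbb C^{m/2}$. Partition $s$ into $s_0,\dots,s_N\in\mathbb C^{m/2}$ and $s_*\in\mathbb R^{m_*}$, and partition $t$, $S$ and $T$ in the same way. Let $\lambda_j=\mathrm i+j/(2N)$, where $\mathrm i^2=-1$. For large constants $L$ and $b$, define $t=(\theta A-B)s$ by
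$$
\begin{aligned}
&\tau_0=\theta s_0/L^2+\textstyle\sum_{j=1}^Ns_j,\qquad \tau_j=(\theta-\lambda_j)s_j\quad(1\le j\le N),\\
&t_l=L\Big(\tau_0-\sum_{j=1}^N\frac{\tau_j}{l-\lambda_j}\Big)\quad(0\le l\le N),\qquad t_*=(\theta-b^2)s_* .
\end{aligned}\tag{6}
$$
A rational function $c_0-\sum_jc_j/(z-\lambda_j)$ with $N+1$ zeros vanishes identically. Hence the map $\tau\mapsto(t_0,\dots,t_N)$ is invertible. It follows that $A$ is invertible, and (3) gives a design.

### 5.2 An exact chi-square test

Apply the inverse of that map to $(T_0,\dots,T_N)$ to obtain $\hat\tau=\tau+\zeta$. The noise $\zeta$ is proportional to $1/L$. Let the subscript $\bullet$ collect blocks $1,\dots,N$. Since $|\lambda_j-\mathrm i|\le1/2$ and $|\theta-\mathrm i|\ge1$ for real $\theta$,
$$
\Big|s_\bullet-\frac{\hat\tau_\bullet}{\theta-\mathrm i}\Big|\le\tfrac12|s_\bullet|+|\zeta|.\tag{7}
$$
Whatever $\theta$ is, the real plane $\mathbb C\hat\tau_\bullet$ therefore captures much of $s_\bullet$. With $\Pi$ the projection on this plane, set
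$$
J=|S_0|^2+|S_*|^2+|\Pi S_\bullet|^2 .
$$
Because $S$ and $T$ are independent, $J$ is exactly $\chi^2_{m+m_*+2}$ under the null.

### 5.3 Failure of CLR

Suppose that the first group of instruments is irrelevant. For large $L$, its contribution to (1) at $\theta=l$ is close to $|S_0|^2-|T_l|^2$. The maximum over $l$ is of order $\min\{m,\sqrt{m\log N}\}$. A smaller signal at a distant $\theta$ has almost no effect on $LR$. The following theorem makes this precise.

**Theorem 2.** *Let $m=m_k$ be even, with $m\to\infty$ and $m/k\to0$. Put $d_k=\Psi_k(\sqrt m)/6$. The constants $L$ and $b$ in (6) can be chosen, for all large $k$, so that the following hold.*

*(i) We have $\sqrt m/6\le D\le C\sqrt m$. A test based on $J$ has gap tending to one at any separations $d$ with $d/\sqrt m\to\infty$. In particular, $F(d_k)\to1$.*

*(ii) There is an alternative $x^1=(s,t)$ with $|s|^2=d_k$ such that, for the null mean $x^0=(0,t)$,*
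$$
\sup_{c(\cdot)}\Big\{\Pr\nolimits_{x^1}[LR>c(T)]-\Pr\nolimits_{x^0}[LR>c(T)]\Big\}\to0 .
$$
*The supremum is over all measurable critical value functions. Hence $D_{\rm CLR}\ge d_k$ for large $k$.*

*(iii) At $x^1$, the LM test and both CQLR tests have power tending to one at every fixed level.*

Take $m$ to be the even integer nearest to $\log k$. Then $D$ is of order $\sqrt{\log k}$, while $D_{\rm CLR}$ is of order $\log k$. This one sequence attains both branches of Theorem 1.

**Corollary 1.** *In the model of Section 2, for every $k$,*
$$
c\sqrt{\log(e+k)}\ \le\ \sup_\Sigma\frac{D_{\rm CLR}}{D}\ \le\ C\sqrt{\log(e+k)} .
$$
*Moreover, $D_{\rm CLR}\le CD^2$ for all $k$ and $\Sigma$, and $D_{\rm CLR}\ge cD^2\to\infty$ along a sequence of designs.*

Part (iii) concerns one alternative and does not say that LM or CQLR attains the frontier. The designs are also nearly singular, and this is unavoidable. If $\varrho$ is the largest canonical correlation between $R_1$ and $R_2$, then $\kappa_0={\rm tr}(I+B'B)^{-1}\ge k(1-\varrho^2)$. Lemma 1 and Theorem 1 then give
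$$
D_{\rm CLR}/D\le C\sqrt{\log\{e/(1-\varrho^2)\}} .
$$

## 6 Conclusion

When the number of instruments grows, the CLR test can have trivial power in a problem where the frontier tends to one. The structure of the IV model limits this failure. In the Gaussian model with known covariance, the separation required by CLR is at most of the order of the square of the optimal separation. It also exceeds the optimal separation by at most a factor of order $\sqrt{\log k}$. Both limits are attained. We have not optimized the constants or studied estimated covariance matrices.

## Appendix: Proofs

We use two Gaussian inequalities. The first is the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For symmetric $H$ with zero trace and $y\ge1$,
$$
\Pr\big[|U'HU|>C(\|H\|_F\sqrt y+\|H\|y)\big]\le e^{-y}.\tag{8}
$$

For the second, let $G$ be standard normal and $w(K)=E\sup_{v\in K}v'G$. Suppose that the sets $K_\rho$ increase with $\rho>0$, lie in $\{|v|\le\rho\}$, and satisfy $w(K_\rho)\le W\rho$. Then, for $u\ge1$,
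$$
\Pr\Big[\sup_{\rho}\sup_{v\in K_\rho}(2v'G-\rho^2)>C(W^2+u)\Big]\le e^{-u}.\tag{9}
$$
Indeed, by Gaussian concentration and a union bound, with probability at least $1-e^{-u}$,
$$
\sup_{v\in K_{2^j}}v'G\le2^j\{W+\sqrt{2(u+j+1)}\}\quad\text{for all }j\ge0 .
$$
For $2^{j-1}<\rho\le2^j$, the expression in (9) is then at most $2^{j+1}\{W+\sqrt{2u}+\sqrt{2(j+1)}\}-4^{j-1}\le C(W^2+u)$. The case $\rho\le1$ follows from the bound for $j=0$.

### Proof of Lemma 1

Since $D\ge1$, we may assume that $\kappa=\kappa_\theta>36$. Let $v=1/(2\sqrt\kappa)$ and use the priors $N(0,vP_\theta)$ and $N(0,vP_\infty)$. The resulting covariance matrices of $X$ have the same determinant. Their Kullback–Leibler (KL) divergence is therefore
$$
\frac v2\,{\rm tr}\Big[\Big(I-\frac v{1+v}P_\infty\Big)(P_\theta-P_\infty)\Big]=\frac{v^2\kappa}{2(1+v)}\le\frac18 .
$$
By Pinsker's inequality, the total variation distance is at most $1/4$.

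Under the first prior, $|s|^2$ has mean $\sqrt\kappa/2$ and variance at most $2v^2\kappa=1/2$. Hence $\Pr(|s|^2<\sqrt\kappa/4)\le8/\kappa<1/4$. By (4), $F(\sqrt\kappa/4)<1/2$, so $D\ge\sqrt\kappa/4$. ∎

### Proof of Proposition 1

Rescale so that $\varepsilon=1$. The inequalities are strict and $P_\theta$ is continuous, so we may perturb the points until $x_i\in V_{\theta_i}$ for distinct finite $\theta_i$. Put $\sigma=10/\sqrt{\log N}$. Since $D\ge1$, we may assume that $\sigma\le1/40$.

*Step 1: sub-Gaussian weights.* Let $\bar x$ maximize $Z(x)=\sum_i\exp\{-|x_i-x|^2/(2\sigma^2)\}$. Set
$$
y_i=x_i-\bar x,\qquad \nu_i=\exp\{-|y_i|^2/(2\sigma^2)\}/Z(\bar x).
$$
Since $Z(\bar x)\ge Z(x_1)\ge\sqrt N$, each $\nu_i\le N^{-1/2}$. The inequality $Z(\bar x+\sigma^2h)\le Z(\bar x)$ reads
$$
\sum_i\nu_ie^{h'y_i}\le e^{\sigma^2|h|^2/2}\quad\text{for all }h.\tag{10}
$$
The same computation is used for Gaussian measures on lattices; see Micciancio and Peikert (2012). Expanding (10) at $h=0$ gives $\sum_i\nu_i(h'y_i)^2\le\sigma^2|h|^2$.

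*Step 2: moving the cluster to the null.* Order the indices by $\theta_i$ and split them into four consecutive groups, each of $\nu$-mass at least $1/5$. Let $\mathcal I$ be the group whose $\theta$ values span the shortest interval. Let $\mathcal J$ be a group that is neither $\mathcal I$ nor adjacent to it. Let $\bar\theta$ be the $\theta$ value in $\mathcal I$ nearest to $\mathcal J$. A whole group lies between the two, so
$$
\omega_{ij}=\frac{\theta_j-\bar\theta}{\theta_j-\theta_i}\in[\tfrac12,1]\qquad(i\in\mathcal I,\ j\in\mathcal J).
$$
Define
$$
\tilde x_i=\sum_{j\in\mathcal J}\nu_j\omega_{ij}(x_i-x_j),\qquad x^\circ=\sum_{j\in\mathcal J}\nu_j(\theta_j-\bar\theta)(0,As_j).
$$
Then $x^\circ\in V_\infty$ and $|\tilde x_i|\le10$. By (5), $x^\circ+\tilde x_i\in V_{\theta_i}$.

Write $\tilde x_i=a_iy_i-z_i$, where $a_i=\sum_{j\in\mathcal J}\nu_j\omega_{ij}\in[1/10,1]$ and $z_i=\sum_{j\in\mathcal J}\nu_j\omega_{ij}y_j$. For unit $h$ we have $|h'z_i|\le\sum_j\nu_j|h'y_j|\le\sigma$. Thus $|z_i|\le\sigma$.

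At most one $y_i$ has an $s$-component of norm at most $1/2$. Delete that index from $\mathcal I$. The remaining indices have mass at least $1/6$ and satisfy $|\tilde s_i|\ge1/20-\sigma\ge1/40$. Let $\pi$ be $\nu$ conditioned on them. For unit $h$, (10) gives
$$
E_\pi e^{h'\tilde x_i/\sigma}\le e\,E_\pi\max\{1,e^{h'y_i/\sigma}\}\le e(1+6e^{1/2})<e^4 .
$$
By Jensen's inequality,
$$
E_\pi e^{h'\tilde x_i}\le e^{4\sigma|h|}\qquad\text{whenever }\sigma|h|\le1.\tag{11}
$$

*Step 3: the second moment.* We use the method in Ingster and Suslina (2003). Let $\gamma^2=3200D$. The alternatives $\gamma(x^\circ+\tilde x_i)$ have noncentrality at least $2D$. By (4), their $\pi$-mixture is at total variation distance at least $1/2$ from $N(\gamma x^\circ,I)$. Its chi-square divergence is therefore at least one. That is, for independent $i,j\sim\pi$,
$$
E\exp(\gamma^2\tilde x_i'\tilde x_j)\ge2 .
$$
Let $p=10\sigma\gamma^2$. If $p\le1$, then (11) bounds the left side by $e^{4p}$. In either case $p\ge(\log2)/4$, which says that $\sqrt{\log N}\le CD$. ∎

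### Proof of Proposition 2

*Step 1: covering a slice of the model.* Let $K(y,\eta)=\{s:{\rm dist}((s,y),\mathcal M)\le\eta\}$, and let $r\ge4\eta$. Take points $s_i\in K(y,\eta)$ that lie in a ball of radius $2r$ and are pairwise more than $r$ apart. The nearest points of $\mathcal M$ to the $(s_i,y)$ have $s$-components more than $r/2$ apart, and mutual distances at most $4.5r$. By Proposition 1, there are at most $e^{CD^2}$ of them.

Hence the part of $K(y,\eta)$ in any ball of radius $2r$ is covered by $e^{CD^2}$ balls of radius $r$. Iterating, for all $r>0$ and $j\ge0$,
$$
K(y,2^{-j}r/4)\cap\{|s|\le r\}\ \text{ is covered by at most }e^{CD^2j}\text{ balls of radius }2^{-j}r.\tag{12}
$$

*Step 2: randomizing the maximizer.* Let
$$
K_\rho=\{s:\ (s,t)\in\mathcal M\text{ and }|s|^2+|t-t_0|^2\le\rho^2\text{ for some }t\}.
$$
By (1) and (9), it suffices to prove that $w(K_\rho)\le CD\rho$. Since $\mathcal M$ is a cone and $t_0$ is arbitrary, we may take $\rho=D$. We may also restrict the supremum to an arbitrary finite set of admissible points $(s,t)$.

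Let $\hat x=(\hat s,\hat t)\in V_{\hat\theta}$ maximize $s'S$ over this set, where $S\sim N(0,I_k)$. Take $G\sim N(0,I_{2k})$ and a standard Brownian motion $\mathcal B$ in $\mathbb R^k$, independent of each other and of $S$. Set
$$
(s,t)=\hat x+P_{\hat\theta}G,\qquad y_j=t+\mathcal B(4^{-j}),\quad j\ge0 .
$$
Then $E\,S'\hat s=E\,S's$, and we must bound this by $CD^2$.

Round $y_j$ to a point $\bar y_j$ of a fixed countable grid, with $|\bar y_j-y_j|\le2^{-j}$. Since $(s,t)\in V_{\hat\theta}$,
$$
{\rm dist}((s,\bar y_j),\mathcal M)\le2^{-j}+|P_{\hat\theta}^\perp(0,\mathcal B(4^{-j}))| .
$$
The last term has second moment $4^{-j}E\kappa_{\hat\theta}$. Also $E|s|^2\le D^2+E\kappa_{\hat\theta}$.

Let $n_j$ be the least positive integer with $|s|\le n_jD$ and $s\in K(\bar y_j,2^{-j}n_jD/4)$. Lemma 1 gives $En_j^2\le C$, so $n_j$ has entropy at most $C$. By (12), the pair $(\bar y_j,n_j)$ determines a list of at most $e^{CD^2j}$ points that contains some $z_j$ with $|s-z_j|\le2^{-j}n_jD$. We take $z_0=0$. With $v_j=z_j-z_{j-1}$,
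$$
s=\sum_{j\ge1}v_j\ \text{ in }L^2,\qquad E|v_j|^2\le C4^{-j}D^2 .
$$

*Step 3: chaining.* We chain with mutual information $I$, an idea due to Asadi, Abbe, and Verdú (2018). The vector $v_j$ is determined by $y_j$, $y_{j-1}$, $n_j$, $n_{j-1}$ and two list positions. The increment $y_{j-1}-y_j$ is independent of $(S,y_j)$. Hence
$$
I(S;v_j)\le I(S;y_j)+CD^2j .
$$
Put $\delta=4^{-j}$. Given $S$, the vector $y_j$ is $N(\hat t,\Gamma+\delta I)$, where $\Gamma$ is the lower right block of $P_{\hat\theta}$. The eigenvalues of $\Gamma$ are $1-a_i$, with $a_i\in[0,1]$ and $\sum_ia_i=\kappa_{\hat\theta}$. The KL divergence of this distribution from $N(t_0,(1+\delta)I)$ is at most
$$
\tfrac12|\hat t-t_0|^2-\tfrac12\sum_i\log\Big(1-\frac{a_i}{1+\delta}\Big)\le\tfrac12D^2+\tfrac12\kappa_{\hat\theta}\log(1+1/\delta),
$$
by convexity in $a_i$. Mutual information is at most the expected divergence from any fixed distribution. Lemma 1 thus gives $I(S;v_j)\le CD^2j$.

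A distribution with mean $h$ has KL divergence at least $|h|^2/2$ from $N(0,I)$. Therefore $E|E[S\mid v_j]|^2\le2I(S;v_j)$. By the Cauchy–Schwarz inequality,
$$
E\,S's\le\sum_{j\ge1}\sqrt{2I(S;v_j)\,E|v_j|^2}\le CD^2\sum_{j\ge1}2^{-j}\sqrt j\le CD^2 .\qquad∎
$$

### Proof of Proposition 3

Let $x^0$ be the null mean, $g(\theta)=-P_\theta^\perp x^0$, and $Z_\theta=U'(P_\theta-P_\infty)U$. Then
$$
X'(P_\theta-P_\infty)X=Z_\theta+2g(\theta)'U-|g(\theta)|^2 .
$$

*Step 1: a packing bound.* Suppose that $P_{\theta_1},\dots,P_{\theta_N}$, with $N\ge2$, are pairwise more than $r$ apart in Frobenius norm. Then $\delta=r^2/(2k)\le1$, and $0\le{\rm tr}(P_{\theta_i}P_{\theta_j})\le ke^{-\delta}$ for $i\ne j$.

We use the tensor power argument of Welch (1974). The space $V_\theta$ is the range of a $k$-column matrix of degree one in $\theta$. Its $n$th tensor power has degree $n$ and $k^n$ columns. Hence $H=\sum_iP_{\theta_i}^{\otimes n}$ has rank at most $(n+1)k^n$; the case $\theta_i=\infty$ follows by continuity. The inequality $({\rm tr}H)^2\le{\rm rank}(H)\,{\rm tr}H^2$ gives
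$$
1\le(n+1)(N^{-1}+e^{-n\delta}).
$$
For $n=\lceil8/\delta^2\rceil$ we have $e^{n\delta}\ge(n\delta)^2/2\ge2(n+1)$. Therefore $N\le2(n+1)\le80k^2/r^4$.

*Step 2: the quadratic term.* Let $h=\ell+u$ and $r_j=2^{-j}D/h$. By Step 1, the projections have $r_j$-nets with log-cardinality at most $C(h+j)$. Let $P^{(j)}$ be the point of the $j$th net nearest to $P_\theta$, so that
$$
P_\theta-P_\infty=(P^{(0)}-P_\infty)+\sum_{j\ge1}(P^{(j)}-P^{(j-1)}).
$$
The first difference has operator norm at most one and, by Lemma 1, Frobenius norm at most $9D$. For the $j$th difference, both norms are at most $3r_j$. Apply (8) with $y=C(h+j)$ to every possible difference at each level $j\ge0$. With probability at least $1-e^{-u}/2$,
$$
\sup_\theta Z_\theta\le C(D\sqrt h+h)+C\sum_{j\ge1}r_j(h+j)\le C(D\sqrt h+h).
$$

*Step 3: the linear term.* Each coordinate of $g$ is a ratio of polynomials of degree at most $2k$, with no real poles. Fix $\rho>0$. Cut the real line wherever a nonconstant coordinate equals $i\rho/k$ for an integer $|i|\le k$. There are at most $Ck^3$ cuts. They divide $K_\rho=\{g(\theta):|g(\theta)|\le\rho\}$ into at most $Ck^3$ sets of diameter at most $\rho\sqrt{2/k}$. Hence
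$$
w(K_\rho)\le\rho\sqrt{2\log(Ck^3)}+2\rho .
$$
By (9), with probability at least $1-e^{-u}/2$,
$$
\sup_\theta\{2g(\theta)'U-|g(\theta)|^2\}\le C\{\log(e+k)+u\}.
$$
Finally, $\log(e+k)\le\ell+2\log D\le\ell+2D$. ∎

### Proof of Theorem 1

Let $y=C\{\Psi_k(D)+D\sqrt u+u\}$. Use Proposition 2 if $D^2\le\ell$. Otherwise use Proposition 3, noting that then $\ell\le D\sqrt\ell=\Psi_k(D)$. In both cases $\Pr(LR>y)\le e^{-u}$ under every null mean.

Fix an alternative $(s,t)\in V_\theta$ with $d=|s|^2$. The distribution of $T$ is the same as under the null mean $(0,t)$. If $c_\alpha(T)>y$, the conditional null probability of $LR>y$ exceeds $\alpha$. Markov's inequality therefore gives $\Pr[c_\alpha(T)>y]\le e^{-u}/\alpha=\epsilon/3$.

Evaluating (1) at $\theta$ gives $LR\ge d+2s'U_S+Z_\theta$. By (8) and Lemma 1, with probability at least $1-2e^{-u}\ge1-2\epsilon/3$,
$$
LR\ge d-2\sqrt{2du}-C(D\sqrt u+u).
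$$
This exceeds $y$ once $d$ is a large enough multiple of $\Psi_k(D)+D\sqrt u+u$. For the last claim, take $\alpha=\epsilon=1/4$ and use $\Psi_k(D)\ge D\ge1$. ∎

### Proof of Theorem 2

For each $k$ we first choose $L$ and then $b$. Note that $N\to\infty$. Let $h=\min\{m,\log N\}$. Then $h\to\infty$ and $d_k=(1+o(1))\sqrt{mh}/6$.

*Part (i).* At $\theta=0$, the vectors $s=(s_0,0,\dots,0)$ give $t=0$. Hence $\kappa_0\ge m$, and Lemma 1 yields $D\ge\sqrt m/6$.

Take $L$ so large that $\Pr(|\zeta|>1)\le1/k$. Given $T$, the statistic $J$ is noncentral chi-square with $q=m+m_*+2\le3m$ degrees of freedom. By (7), its noncentrality is at least $|s|^2/2-2$ when $|\zeta|\le1$. For $d\ge16$, reject when $J>q+d/4$. By Chebyshev's inequality, the gap of this test at $d$ is at least
$$
1-1/k-C(m+d)/d^2 .
$$
This proves (i) for every $b$.

*Part (ii).* Let $e_1$ be a unit vector in $\mathbb R^{m_*}$. Define $x^1$ by
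$$
\theta=b^2+b,\qquad s_0=\dots=s_N=0,\qquad s_*=\sqrt{d_k}\,e_1 .
$$
Then $t_0=\dots=t_N=0$ and $t_*=bs_*$. Couple the observations as $X^1=x^1+U$ and $X^0=x^0+U$, so that they share the same $T$. Under $X^1$, write $e_1'S_*=\sqrt{d_k}+\xi$, with $\xi\sim N(0,1)$.

The two groups of instruments give the decomposition
$$
X'(P_\theta-P_\infty)X=\Lambda(\theta)+\Lambda_*(\theta).
$$
The function $\Lambda$ depends only on the noise in the first group. It is the same for $X^0$ and $X^1$, does not depend on $b$, and tends to zero as $|\theta|\to\infty$. Let $\bar\Lambda=\sup_\theta\Lambda(\theta)$.

*Step 1: $\bar\Lambda$ is large.* Put $w_j=Ls_j$ for $1\le j\le N$. At $\theta=l\in\{0,\dots,N\}$, equation (6) becomes
$$
t_n=\frac{l\,s_0}{L}+(n-l)\sum_{j=1}^N\frac{w_j}{n-\lambda_j},\qquad0\le n\le N .
$$
The Cauchy matrix with entries $1/(n-\lambda_j)$, $n\ne l$, is nonsingular. Thus, as $L\to\infty$, the map from $(s_0,w)$ to the first group's mean converges to an injective map with range $\{s_\bullet=0,\ t_l=0\}$. The projections on the ranges converge as well, so $\Lambda(l)\to|S_0|^2-|T_l|^2$. Enlarge $L$ so that, with probability at least $1-1/k$,
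$$
\bar\Lambda\ge|S_0|^2-\min_l|T_l|^2-1 .
$$

Let $\delta=\frac14\sqrt{h/m}$. The event $\{|z|^2\le(1-\delta)m\}$ has probability at least $1/2$ under $N(0,(1-\delta)I_m)$. That distribution has KL divergence at most $m\delta^2/2=h/32$ from $N(0,I_m)$. Let $p$ be the probability of the event under $N(0,I_m)$. Data processing gives $\frac12\log(1/p)-\log2\le h/32$, so $p\ge N^{-1/16}/4$.

The $T_l$ are independent. Hence $\min_l|T_l|^2\le m-\sqrt{mh}/4$ with probability tending to one. Since $|S_0|^2=m+O_p(\sqrt m)$ and $h\to\infty$, we obtain $\Pr(\bar\Lambda\ge\sqrt{mh}/5)\to1$. The event
$$
\mathcal E=\{\bar\Lambda>(\sqrt{d_k}+\xi)^2\}
$$
therefore has probability tending to one.

*Step 2: the signal barely changes $LR$.* With $a=\theta-b^2$,
$$
\Lambda_*(\theta)=\frac{|S_*|^2-|T_*|^2+2aS_*'T_*}{1+a^2}.
$$
Fix $U$ and let $b\to\infty$. Since $|T_*|=O(b)$, we have $\Lambda_*\to0$ uniformly on $|\theta|\le b^2/2$, for both observations. On the complement, $\Lambda\to0$ uniformly. Also, by the arithmetic–geometric mean inequality, for large $b$,
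$$
\sup_\theta\Lambda_*(\theta)\le\frac{(S_*'T_*)^2}{|T_*|^2-|S_*|^2}\to(e_1'S_*)^2 .
$$
It follows that
$$
\limsup_{b\to\infty}LR(X^1)\le\max\{\bar\Lambda,(\sqrt{d_k}+\xi)^2\},\qquad\liminf_{b\to\infty}LR(X^0)\ge\bar\Lambda .
$$
For all large $b$, we thus have $LR(X^1)\le(1+1/k)LR(X^0)$ with probability at least $\Pr(\mathcal E)-1/k$.

*Step 3: arbitrary critical values.* By (1), $LR$ is convex in $S$ and vanishes at $S=0$. Hence
$$
(1+1/k)\,LR(U_S,T)\le LR\big((1+1/k)U_S,T\big).
$$
The KL divergence of $N(0,(1+1/k)^2I_k)$ from $N(0,I_k)$ is at most $1/k$. By Pinsker's inequality and the independence of $U_S$ and $T$, for every $c(\cdot)$,
$$
\Pr[LR(X^1)>c(T)]\le\Pr[LR(X^0)>c(T)]+(2k)^{-1/2}+\Pr(\mathcal E^c)+1/k .
$$
This proves (ii).

*Part (iii).* As $b\to\infty$, $A^{-1}T/b\to(0,\dots,0,s_*)$. Hence $LM(X^1)\to(\sqrt{d_k}+\xi)^2$, and both rank statistics $r$ diverge. Enlarge $b$ so that, with probability at least $1-1/k$, we have $LM(X^1)\ge(\sqrt{d_k}+\xi)^2-1$ and $r\ge k^2$. Then $LM\to\infty$ in probability. By (2) and $LM\le AR$, we also have $QLR\ge LM$.

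Equation (2) further gives $QLR\le2LM$ whenever $AR\le r/2$. If $r\ge k^2$, the conditional null probability of $AR>r/2$ is at most $2/k$. For $k\ge4/\alpha$, the CQLR critical value is then at most twice the $1-\alpha/2$ quantile of $\chi^2_1$. All three tests therefore reject with probability tending to one. ∎
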